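# FROM ORDERS IN PROBABILITY TO LAWS OF THE ITERATED LOGARITHM FOR THE QUASI-LIKELIHOOD UNDER A ONE-SIDED ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of densities, possibly non-regular and misspecified, is fitted to i.i.d. observations. Suppose that the maximal log-likelihood ratio is $O_P(a(n))$, where $a$ is a monotone, regularly varying rate of index less than one. Suppose also that the log density ratios have a one-sided envelope; an upper bound suffices. We prove that the statistic is almost surely $O(\log\log n\cdot a(n/\log\log n))$. The constant in this law is bounded in terms of the tail of the limit distribution, and the bound is exact when the limit process is Gaussian or two-sided compound Poisson. No smoothness, entropy or variance condition is used. The results give strongly consistent penalties for model selection. Without the envelope, BIC can be weakly but not strongly consistent, even in a correctly specified family.

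AMS subject classification: Primary 62F12; secondary 60F15.

Key words and phrases: BIC, Hannan–Quinn criterion, law of the iterated logarithm, misspecification, non-regular family, U-statistic.

## 1. INTRODUCTION

Nishii (1987) obtained almost sure orders for the quasi-maximum likelihood estimate and the maximized likelihood in a smooth family which need not contain the true density. Each of them is the familiar order in probability with $n$ replaced by $n/\log\log n$. Accordingly, a penalty $c_n=o(n)$ is weakly consistent if $c_n\to\infty$, and strongly consistent if $c_n/\log\log n\to\infty$. He also remarked that his order for the likelihood persists in non-regular cases if the estimate converges fast enough. Is this substitution a by-product of Taylor's formula, or a general law? In particular, does a chi-square limit, however it was proved, already imply the law of the iterated logarithm (LIL)?

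Later work derives the LIL from the structure of the family. For M-estimates see Arcones (1994), He and Wang (1995) and, under convexity, Schreuder, Brunel and Dalalyan (2020). Arcones (1997) characterized the compact LIL for certain triangular arrays of empirical processes, by conditions that include total boundedness of the index set. For the likelihood ratio, the most general results known to us are those of Gassiat and van Handel (2013). They assume correct specification and bounds on bracketing entropy.

Closest in spirit is the theorem of Pisier (1976) that, in a Banach space, the central limit theorem and a second moment imply the LIL; see also Ledoux and Talagrand (1988). From that theory, and from the treatment of subadditive functionals in Chen (2010), we borrow the idea of cutting the sample into about $\log\log n$ blocks. A likelihood ratio, however, is neither centred nor homogeneous, and its running maximum is not tight even in regular families. We therefore use all subsamples of a given size, together with an inequality for finite populations.

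Section 2 contains the substitution rule and the constant of the LIL, under a one-sided envelope condition. Section 3 applies them to model selection and shows that the envelope cannot be dropped. Section 4 states the limits of the results. The proofs are collected in Section 5.

## 2. ORDERS AND CONSTANTS FOR A GENERAL FAMILY

Let $x_1,x_2,\dots$ be i.i.d. with density $g$, and let $M=\{f(x|\theta)\mid\theta\in\Theta\}$. Here $\Theta$ is a Borel subset of a Polish space and all functions are jointly Borel, so that the suprema below are universally measurable. Fix $\theta_g\in\Theta$ with $f(x_1|\theta_g)>0$ a.s.; in applications it is the quasi-true parameter. Put

$$u(x|\theta)=\log\frac{f(x|\theta)}{f(x|\theta_g)}\in[-\infty,\infty),\qquad S_n(\theta)=\sum_{i=1}^n u(x_i|\theta),\qquad \Lambda_n=\sup_\theta S_n(\theta)\ge0. \tag{2.1}$$

Let $a$ be a positive nondecreasing function on $[1,\infty)$. Assume that $a(x)/x$ is nonincreasing and that $a(sx)/a(x)\to s^\gamma$ as $x\to\infty$ for each $s>0$, where $0\le\gamma<1$. The main case is $a(x)=x^\gamma$. Write

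$$l_n=\log\log n,\qquad b_n=l_n\,a(n/l_n). \tag{2.2}$$

Thus $b_n/n$ is $a(n)/n$ with $n$ replaced by $n/l_n$. Finally, let $w:\Theta\to[0,\infty)$ be a loss with $w(\theta_g)=0$. The choice $w\equiv0$ is allowed.

**ASSUMPTION B1.** $\sup_\theta\{S_n(\theta)+nw(\theta)\}=O_P(a(n))$.

**ASSUMPTION B2.** There are a constant $B>0$ and a $g$-integrable function $H\ge1$ such that, for almost every $x$ and all $\theta$,

$$u(x|\theta)\le B\,a(H(x))+w(\theta)H(x).$$

*Remark on B1 and B2.* (i) If $w\equiv0$, then B1 says only that $\Lambda_n=O_P(a(n))$. For $a(x)=x^\gamma$, B2 then says that $\sup_\theta u(\cdot|\theta)\in L^{1/\gamma}(g)$, which means boundedness when $\gamma=0$. No lower bound on $u$ is needed.

(ii) The loss admits unbounded ratios. If $u(x|\theta)\le B+|\theta-\theta_g|m(x)$ with $m\in L^2(g)$, then B2 holds with $a\equiv1$ and $w=c|\theta-\theta_g|^2$. In a regular family, restricted to a small ball, B1 follows for small $c$ from Taylor's formula.

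**THEOREM 1.** Under B1 and B2, $\sup_\theta\{S_n(\theta)+nw(\theta)/2\}=O(b_n)$ a.s. In particular,

(i) $w(\hat\theta_n)=O(b_n/n)$ a.s. for every estimate with $S_n(\hat\theta_n)\ge0$;

(ii) $\Lambda_n=O(b_n)$ a.s.

By the Hewitt–Savage zero-one law,

$$K=\limsup_{n\to\infty}\Lambda_n/b_n \tag{2.3}$$

is almost surely constant. We compare it with two limiting tails, one for the supremum and one for single densities:

$$\overline P(t)=\limsup_n P[\Lambda_n>ta(n)],\qquad \underline P(t)=\liminf_n\,\sup_\theta P[S_n(\theta)>ta(n)].$$

Define

$$\overline K=\limsup_{t\to\infty}\frac{t}{|\log\overline P(t)|^{1-\gamma}},\qquad \underline K=\sup_{t>0}\frac{t}{|\log\underline P(t)|^{1-\gamma}}. \tag{2.4}$$

**THEOREM 2.** Under B1 and B2, $\ \underline K\le K\le\overline K<\infty$.

In (2.4), $n$ tends to infinity before $t$ does. Hence no rate of weak convergence and no moderate deviation estimate is required. The finiteness of $\overline K$ is part of the conclusion: every weak limit point of $\Lambda_n/a(n)$ has a tail of order at most $\exp(-ct^{1/(1-\gamma)})$ for some $c>0$.

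To identify $K$ we suppose that the limit law has its usual form.

**ASSUMPTION B3.** There are a countable set $T$, points $\theta_{n,h}\in\Theta$ and a real process $Z(h)$, $h\in T$, with the following properties. The finite-dimensional laws of $S_n(\theta_{n,h})/a(n)$ converge to those of $Z$, and $\Lambda_n/a(n)$ converges in law to $Y=\sup_hZ(h)$.

**THEOREM 3.** Assume B1–B3. In both cases below, $\underline K=K=\overline K$.

(i) If $Z$ is Gaussian with mean $-D(h)$ and variance $\sigma(h)^2$, then

$$K=\sup_{h\in T}\ \sup_{s>0}\ s^{-\gamma}\{\sqrt{2s}\,\sigma(h)-sD(h)\}. \tag{2.5}$$

(ii) Let $a\equiv1$ and $T=\mathbb Q$. Suppose that $Z(h)$ and $Z(-h)$, $h\ge0$, are nonzero compound Poisson processes, possibly with drift, whose jumps are bounded above. If $E\exp\{\eta_\pm Z(\pm1)\}=1$ with $\eta_\pm>0$, then $K=1/\min(\eta_+,\eta_-)$.

Formula (2.5) equals $\sup\sigma^2/(2D)$ for $\gamma=0$ and $\frac34\sup(\sigma^4/D)^{1/3}$ for $\gamma=1/3$, with $0/0=0$. In a regular family with score covariance $V$ and expected negative Hessian $W$, it gives the classical value, the largest eigenvalue of $W^{-1}V$.

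**EXAMPLE.** Let $x=(z,y)$ with $z$ uniform on $(-1,1)$ and $y=\pm1$. Fit the model in which $y=1$ has log odds $\beta\,\mathrm{sign}(z-\theta)$, with $\beta>0$ fixed. Then $|u|\le\beta$, so we may take $w\equiv0$. In both cases below $\theta_g=0$.

If the true log odds are $\beta_0\,\mathrm{sign}\,z$ with $\beta_0>0$, then $S_n$ is a two-sided random walk along the ordered values of $z$. Part (ii) applies with $\eta_\pm=\beta_0/\beta$, and $\limsup\Lambda_n/l_n=\beta/\beta_0$ a.s.

If instead $E[y|z]=z$, the cube root asymptotics of Kim and Pollard (1990) give B3 with $a(n)=n^{1/3}$, $\sigma(h)^2=\beta^2|h|/2$ and $D(h)=\beta h^2/4$. Hence $\limsup\Lambda_n/(n^{1/3}l_n^{2/3})=3\beta/4$ a.s.

## 3. MODEL SELECTION

Let $0\in\Theta\subset\mathbb R^p$ and $J_f=\{1,\dots,p\}$, and let $J_*$ be the set of nonzero coordinates of $\theta_g$. For $J\subset J_f$ put $\Theta(J)=\{\theta\in\Theta\mid\theta_j=0\text{ for }j\notin J\}$. Up to a term free of $J$, the information criterion is

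$$IC(J)=-2\sup_{\theta\in\Theta(J)}S_n(\theta)+c_n\,\#J. \tag{3.1}$$

Let $\hat J_n$ minimize (3.1). Let $\tilde J_n=\{j\mid IC(J_f\setminus\{j\})\ge IC(J_f)\}$ be the one-at-a-time procedure of Nishii (1987).

**THEOREM 4.** Assume B1 and B2, with $w$ bounded away from zero on $\Theta(J)$ for every $J\not\supseteq J_*$. If

$$c_n/n\to0\quad\text{and}\quad\liminf c_n/b_n>2K, \tag{3.2}$$

then $\hat J_n$ and $\tilde J_n$ are strongly consistent for $J_*$. Conversely, if $J_*=\emptyset$ and $\limsup c_n/b_n<2K/p$, then almost surely $\hat J_n\ne J_*$ infinitely often.

**COROLLARY.** Under the assumptions of Theorem 4 with $a\equiv1$, suppose that $2\Lambda_n$ has a limit law which is stochastically at most a chi-square law. Then $K\le1$. Hence the penalty $c_n=c\log\log n$ of Hannan and Quinn (1979) is strongly consistent for every $c>2$.

In the cube root case of the Example, the critical penalty for deciding whether $\theta=0$ is $\frac32\beta n^{1/3}l_n^{2/3}$.

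The next result shows that, for $a\equiv1$ and $w\equiv0$, the constant bound in B2 cannot be replaced by an unbounded envelope, however slowly it grows.

**THEOREM 5.** Let $g$ be uniform on $(0,1)$, and let $F$ be positive and nonincreasing on $(0,1)$ with $F(0+)=\infty$. There is a family indexed by an interval $[0,\theta_0]$, equal to $g$ exactly at $\theta_g=0$, such that $u(x|\theta)\le F(x)$ and

$$P[\Lambda_n=0]\to1,\qquad \hat\theta_n=O(1/n)\ \text{a.s.},\qquad \limsup\Lambda_n/l_n=\infty\ \text{a.s.},$$

where $\hat\theta_n$ is any maximum likelihood estimate. If $F(x)=\varepsilon\log(1/x)$ with $0<\varepsilon\le1$, then even $\limsup\Lambda_n/\log n=\infty$ a.s. In that case BIC is weakly but not strongly consistent.

Thus fast convergence of the estimate is not by itself enough for the non-regular remark of Nishii (1987). Theorem 1 supplies conditions under which its conclusion holds.

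## 4. DISCUSSION

The proofs of Theorems 1–3 never use that $f$ is a density, so they apply to general M-estimation. Linear functionals and $\gamma=1/2$ give back the bounded form of Pisier's theorem, with its constant. A similar agreement between a tail exponent and an LIL constant occurs for Grenander's estimator in Dümbgen, Wellner and Wolff (2016).

We do not claim that $\underline K=\overline K$ in general. When $J_*\ne\emptyset$, condition (3.2) is only shown to be sufficient, because the exact threshold involves a difference of two suprema. For correctly specified families under entropy conditions, Gassiat and van Handel (2013) treat such differences and infinitely many models, without B2. Those results are not contained in ours. Finally, our argument uses exchangeability, and we make no claim for dependent observations.

## 5. APPENDIX

**LEMMA 1.** Let $0<\varepsilon<1$ and $A=1+2^{36}/\varepsilon$. Let $n\ge4m$, and let $y_1,\dots,y_n$ be reals with mean $\bar y$ such that $\mu=m\bar y>0$ and $\max_iy_i\le\mu$. If $X$ is the sum of $m$ of them drawn at random without replacement, then

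$$E\min(X_+/\mu,\,A)\ge1-\varepsilon.$$

*Proof.* We may take $\mu=1$. Delete the $d=\lfloor n/(2m)\rfloor\ge n/(4m)$ smallest values. Let $\bar y'$, $v$ and $y_*$ be the mean, variance and minimum of the $N=n-d\ge2m$ remaining values. Let $X'$ be the sum of a sample of size $m$ from them.

Then $X\le X'$ stochastically. The original sample avoids the deleted values with probability at least $1-md/n\ge1/2$, so

$$P[X\ge z]\ge\tfrac12P[X'\ge z]\quad\text{for all }z.$$

Put $\xi=X'-1$, $\Delta=E\xi\ge0$ and $s^2=E\xi^2$. Then $s^2\ge\mathrm{Var}\,X'=mv(N-m)/(N-1)\ge mv/2$. From $n\bar y\le N\bar y'+dy_*$ we get $d(\bar y'-y_*)\le n\Delta/m$, and so $\bar y'-y_*\le4\Delta$. Also $y_i-\bar y'\le1$.

Suppose $s\ge1$. Then every remaining value is within $4s$ of $\bar y'$. By Theorem 4 of Hoeffding (1963), a convex function of a sample sum has no larger expectation without replacement than with replacement. Hence

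$$E(\xi-\Delta)^4\le3(mv)^2+16s^2mv\le44s^4,$$

and $\|\xi\|_4\le4s$. Hölder's inequality gives $E|\xi|\ge\|\xi\|_2^3/\|\xi\|_4^2\ge s/16$. Since $E\xi\ge0$,

$$s/32\le E\xi_+\le s/64+s\,P[\xi\ge s/64]^{1/2}.$$

Therefore $P[X\ge s/64]\ge2^{-13}$. If $s\ge2^{19}$, this yields $E\min(X_+,A)\ge1$.

If instead $s<2^{19}$, then

$$E\min(X_+,A)\ge EX-E(X'-A)_+\ge1-\frac{s^2}{4(A-1)}\ge1-\varepsilon.\qquad\square$$

Call a real vector $(y_1,\dots,y_n)$ a *minorant* of length $n$ if there is a $\theta$ with $y_i\le u(x_i|\theta)$ for all $i\le n$. Below, $A$ is tied to $\varepsilon$ as in Lemma 1. Lemmas 2 and 3 use only $u(\cdot|\theta_g)=0$, so they also apply to $u+w$.

**LEMMA 2.** Let $k\ge4$ and $m\ge1$ be integers, and let $\tau,\lambda>0$. Outside an event of probability at most

$$\left[e^{-\lambda(1-\varepsilon)}\,E\exp\{\lambda\min(\Lambda_m/\tau,A)\}\right]^k,$$

no minorant of any length $n\ge km$ satisfies $m\bar y\ge\max(\tau,\max_iy_i)$.

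*Proof.* Let $U_n$ be the U-statistic of $x_1,\dots,x_n$ with the symmetric kernel $\psi=\min(\Lambda_m/\tau,A)$ of degree $m$. Suppose that such a minorant exists. On a subsample $I$ the kernel is at least $\min\{(\sum_{i\in I}y_i)_+/(m\bar y),A\}$. Thus $U_n\ge1-\varepsilon$ by Lemma 1.

U-statistics form a reverse martingale (Berk (1966)). By Doob's inequality,

$$P\Big[\sup_{n\ge km}U_n\ge1-\varepsilon\Big]\le e^{-\lambda k(1-\varepsilon)}Ee^{\lambda kU_{km}}.$$

As in Hoeffding (1963), $kU_{km}$ is the average, over permutations of the sample, of sums of $k$ independent copies of $\psi$. Jensen's inequality gives $Ee^{\lambda kU_{km}}\le(Ee^{\lambda\psi})^k$. $\square$

**LEMMA 3.** Suppose that $t,\lambda,I>0$ satisfy

$$\limsup_m E\exp\Big\{\lambda\min\Big(\frac{\Lambda_m}{ta(m)},A\Big)\Big\}<\exp\{\lambda(1-\varepsilon)-I\}, \tag{5.1}$$

and let $C>tI^{\gamma-1}$. Then almost surely, for all large $n$, no minorant of length $n$ satisfies

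$$\sum y_i\ge Cb_n\quad\text{and}\quad\max y_i\le\frac{I}{2l_n}\sum y_i. \tag{5.2}$$

*Proof.* Choose $1<\rho<\sqrt2$ with $C(I/\rho^2)^{1-\gamma}>t$. Put

$$n_j=\lceil\rho^j\rceil,\qquad k_j=\lceil\rho I^{-1}\log j\rceil,\qquad m_j=\lfloor n_j/k_j\rfloor.$$

Apply Lemma 2 with $k_j$, $m_j$ and $\tau=ta(m_j)$. For large $j$ the exceptional event has probability at most $e^{-Ik_j}\le j^{-\rho}$. Almost surely only finitely many of these events occur.

Let $n_j\le n<n_{j+1}$ and $z=m_jl_n/n$. Since $l_n\sim\log j$, we have $I/\rho^2-o(1)\le z\le I/\rho+o(1)$. For large $j$, (5.2) would give $m_j\bar y=z\sum y_i/l_n\ge\max y_i$. Regular variation holds uniformly for $z$ in compact subsets of $(0,\infty)$, so (5.2) would also give

$$m_j\bar y\ge Cz\,a(n/l_n)=\{Cz^{1-\gamma}+o(1)\}\,a(m_j)\ge ta(m_j).$$

This can happen only on the exceptional event. $\square$

*Truncation.* Let $1\le k\le l_n$ and $b=k\,a(n/k)$, and take $n$ so large that $\sqrt n\ge16l_n$. Write $H_i=H(x_i)$ and $w=w(\theta)$. For $\theta$ with $S_n(\theta)>-\infty$ define the minorant

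$$y_i=u(x_i|\theta)-(Bb/n+w)H_i\,1\{H_i>\sqrt n\}.$$

The monotonicity conditions on $a$ give $a(H_i)\le(b/k)\max(1,kH_i/n)$. Hence, by B2,

$$\max y_i\le Bb/k+w\sqrt n,\qquad \sum y_i=S_n(\theta)-\epsilon_n(Bb+nw). \tag{5.3}$$

Here $\epsilon_n=n^{-1}\sum_{i\le n}H_i1\{H_i>\sqrt n\}$ does not depend on $\theta$. It tends to zero a.s. by the strong law.

*Proof of Theorem 1.* By B1, the class $u+w$ satisfies (5.1) with $\varepsilon=1/2$, $\lambda=4$, $I=1$ and some $t=t_0$. Put $C=2\max(t_0,B)$. Suppose that $\epsilon_n\le1/4$ and $S_n(\theta)+nw/2\ge2Cb$. Then $y_i'=y_i+w$ is a minorant for $u+w$, and (5.3) gives

$$\sum y_i'\ge Cb+nw/4,\qquad \max y_i'\le Bb/k+2w\sqrt n\le\frac1{2k}\sum y_i'. \tag{5.4}$$

For $k=l_n$ this is excluded by Lemma 3. Thus almost surely, for all large $n$,

$$\sup_\theta\{S_n(\theta)+nw(\theta)/2\}\le2Cb_n.\qquad\square \tag{5.5}$$

*Proof of Theorem 2.* (a) *$\overline K$ is finite.* Fix an integer $k\ge4$ and put $m=\lfloor n/k\rfloor\ge n/(2k)$. Suppose that $\Lambda_n>2Ck\,a(n/k)$ and $\epsilon_n\le1/4$. Then (5.4) holds for some $\theta$, so $m\bar y'\ge\max\{t_0a(m),\max y_i'\}$. By Lemma 2 for $u+w$, this has probability at most $e^{-k}$ for large $n$. Since $k\,a(n/k)\sim k^{1-\gamma}a(n)$, we obtain $\overline P(3Ck^{1-\gamma})\le e^{-k}$. Hence $\overline K\le3C$.

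(b) *$K\le\overline K$.* Let $\overline K<K_1<K_2<K_3$ and $\kappa=1/(1-\gamma)$. There is $s_0$ such that $\overline P(s)\le\exp\{-(s/K_1)^\kappa\}$ for $s\ge s_0$. Fix $\varepsilon<1/(\kappa+1)$ with

$$K_1\{1-(\kappa+1)\varepsilon\}^{\gamma-1}<K_2.$$

For large $t$ put $R=(t/K_1)^\kappa$ and $\lambda=\kappa R$. We use Fatou's lemma and the inequality $\kappa z-z^\kappa\le\kappa-1$. They show that the left side of (5.1), for the class $u$, is at most

$$1+\int_0^A\lambda e^{\lambda z}\,\overline P(tz)\,dz\le e^{\lambda s_0/t}+\lambda Ae^{(\kappa-1)R}.$$

For large $t$ this is less than $e^{(\kappa-1+\varepsilon)R}$. So (5.1) holds with $I=\{1-(\kappa+1)\varepsilon\}R$, and $tI^{\gamma-1}<K_2$. Fix $t$ so large that also $IK_2>2B$.

Now suppose $S_n(\theta)\ge K_3b_n$ with $n$ large. By (5.5), $nw(\theta)\le4Cb_n$. Then (5.3) with $k=l_n$ gives

$$\sum y_i\ge K_2b_n,\qquad \max y_i\le\{B+o(1)\}\frac{b_n}{l_n}\le\frac{I}{2l_n}\sum y_i.$$

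Lemma 3 excludes this for large $n$. Hence $K\le K_3$.

(c) *$K\ge\underline K$.* Let $0<\pi<\underline P(t)$. For large $j$ put $m_j=j!$, and choose $\theta_j$ with $P[S_{m_j}(\theta_j)>ta(m_j)]\ge\pi$. Let $k_j=\lfloor\log j/|\log\pi|\rfloor$ and $n_j=k_jm_j\le m_{j+1}$. Cut the first $n_j$ observations into $k_j$ consecutive blocks of length $m_j$. Call a block good if the sum of $u(x_i|\theta_j)$ over it exceeds $ta(m_j)$.

Let $\mathcal E_j$ be the event that the first block is good, and $\mathcal F_j$ the event that all the others are. The $\mathcal F_j$ are independent and $P[\mathcal F_j]\ge1/j$. Moreover $\mathcal E_j$ is independent of $(\mathcal F_j,\mathcal F_{j+1},\dots)$. Splitting according to the last $j\le N$ for which $\mathcal F_j$ occurs, we get

$$P\Big[\bigcup_{j=j_0}^N(\mathcal E_j\cap\mathcal F_j)\Big]\ge\pi\,P\Big[\bigcup_{j=j_0}^N\mathcal F_j\Big]\to\pi\qquad(N\to\infty).$$

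So $\mathcal E_j\cap\mathcal F_j$ occurs infinitely often with probability at least $\pi$. Since $l_{n_j}\sim\log j$, on $\mathcal E_j\cap\mathcal F_j$ we have

$$\Lambda_{n_j}\ge tk_j\,a(n_j/k_j)\sim t|\log\pi|^{\gamma-1}b_{n_j}.$$

As $K$ is constant, $K\ge t|\log\pi|^{\gamma-1}$. Let $\pi\uparrow\underline P(t)$. $\square$

*Proof of Theorem 3.* By B1 and B3, $Y$ is finite, $\overline P(t)\le P[Y\ge t]$ and $\underline P(t)\ge\sup_hP[Z(h)>t]$.

(i) Write $Z=G-D$, and let $K_*\ge0$ be the right side of (2.5). Fix $s>0$ and put $N=\lfloor n/s\rfloor$. The characteristic function of an i.i.d. sum is a power, $n/N\to s$, and $a(N)/a(n)\to s^{-\gamma}$. Hence the finite-dimensional laws of $S_n(\theta_{N,h})/a(n)$ converge to those of

$$Z_s(h)=s^{-\gamma}\{\sqrt s\,G(h)-sD(h)\}.$$

(A term equal to $-\infty$ has probability $o(1/N)$ and may be ignored.) It follows that $\sup_hZ_s(h)$ is stochastically at most $Y$, and that $\underline P(t)\ge P[Z_s(h)>t]$. Letting $s\to\infty$ shows that $D\ge0$. Taking $s=\varepsilon^2$ shows that $Y_\varepsilon=\sup_h\{G(h)-\varepsilon D(h)\}$ is a.s. finite for every $\varepsilon>0$.

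Suppose that $K_0=s_0^{-\gamma}\{\sqrt{2s_0}\,\sigma(h)-s_0D(h)\}>0$ for some $h$ and $s_0$. With $s=rs_0$ and $t=K_0r^{1-\gamma}$,

$$P[Z_s(h)>t]=P[N(0,1)>\sqrt{2r}\,]=e^{-r(1+o(1))}\qquad(r\to\infty).$$

Thus $\underline K\ge K_0$, and so $\underline K\ge K_*$. In particular $K_*$ is finite.

Next let $K_1>K_*$ and $0<\varepsilon<1$. For $t>0$ put $s=(K_1/t)^\kappa$, so that $K_1s^\gamma=ts$. The definition of $K_*$ gives $\sqrt{2s}\,\sigma(h)\le s\{t+D(h)\}$. Hence the centred process $G(h)/\{t+D(h)\}$ has variances at most $s/2$. Its supremum is at most $\max(\varepsilon,Y_\varepsilon/t)$, so it has a median at most $\varepsilon$ for large $t$.

By Borell (1975), the finite supremum of a countable centred Gaussian family with variances at most $v$ exceeds its median by more than $z$ with probability at most $e^{-z^2/(2v)}$. If $Y>t$, the supremum above exceeds $1$. Therefore

$$P[Y>t]\le\exp\{-(1-\varepsilon)^2(t/K_1)^\kappa\}$$

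for large $t$. This gives $\overline K\le K_*$, and Theorem 2 completes the proof.

(ii) Let $\eta=\min(\eta_+,\eta_-)$, say $\eta=\eta_+$. The processes $\exp\{\eta_\pm Z(\pm h)\}$ are martingales of mean one. Hence $P[Y\ge t]\le2e^{-\eta t}$ and $\overline K\le1/\eta$.

Let $Q$ be the law of $(Z(h))_{h\ge0}$ tilted by $e^{\eta Z(h)}$. Under $Q$, $Z(h)/h$ tends to $\mu=E[Z(1)e^{\eta Z(1)}]$. This number is finite, and it is positive by strict convexity of the moment generating function. For rational $h\sim(1+\varepsilon)t/\mu$,

$$P[Z(h)>t]\ge e^{-\eta(1+2\varepsilon)t}\,Q[t<Z(h)<(1+2\varepsilon)t].$$

The last factor tends to one as $t\to\infty$. Hence $\underline K\ge1/\eta$. $\square$

*Proof of Theorem 4 and the Corollary.* If $J\not\supseteq J_*$, then (5.5) gives $\sup_{\Theta(J)}S_n\le O(b_n)-nw_0/2$ for some $w_0>0$. If $J\supseteq J_*$, then $0\le\sup_{\Theta(J)}S_n\le\Lambda_n$. Since $b_n+c_n=o(n)$, every model of the first kind eventually has a larger criterion than every model of the second kind.

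For $J\supsetneq J'\supseteq J_*$ we have $IC(J)-IC(J')\ge c_n-2\Lambda_n$, which is eventually positive by (3.2). These two facts give $\hat J_n=\tilde J_n=J_*$ for large $n$.

If $J_*=\emptyset$, then $IC(J_f)-IC(\emptyset)=pc_n-2\Lambda_n$, which proves the converse. In the Corollary $\overline P(t)\le e^{-t(1+o(1))}$, so $K\le\overline K\le1$. $\square$

*Proof of Theorem 5.* Put

$$s_j=1/j!,\qquad \beta_j=\min\{F(s_j),\log j!\},\qquad R_j=\min(\beta_j,\log j),\qquad \delta_j=s_j\beta_jR_j.$$

Both $\beta_j$ and $R_j$ are nondecreasing and tend to infinity. Take $j\ge j_0$, with $j_0$ so large that $R_j\ge4$ and $\delta_j\le\beta_j$. Let

$$\alpha_j=\frac{1-e^{-\delta_j}}{e^{\beta_j}-e^{-\delta_j}}\le\frac{s_j\beta_j^2}{e^{\beta_j}-1}\le s_j.$$

Enlarge each finite union of rational open intervals in $(0,s_j)$ of measure at most $\alpha_j$ to a Borel set $E\subset(0,s_j)$ of measure exactly $\alpha_j$. The function equal to $e^{\beta_j}$ on $E$ and to $e^{-\delta_j}$ elsewhere is a density, and its logarithm is at most $F$. Assign these countably many densities of level $j$ to the intervals of a partition of $(s_{j+1}^2,s_j^2]$. Assign $g$ to $\theta=0$.

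Let $N_n(s)$ be the number of the first $n$ observations in $(0,s)$. Every finite subset of $(0,s_j)$ lies in some $E$. So the maximum of $S_n$ over level $j$ is

$$(\beta_j+\delta_j)N_n(s_j)-n\delta_j. \tag{5.6}$$

This is negative unless $N_n(s_j)\ge ns_jR_j/2\ge2ns_j$. By Chernoff's bound that event has probability at most $e^{-ns_j/3}$. These bounds are summable over all pairs $(n,j)$ with $s_j\ge n^{-1/2}$. So almost surely, for large $n$, (5.6) is negative for all such $j$, and $\hat\theta_n\le1/n$.

For the remaining $j$ we use the identity of Daniels (1945),

$$P\Big[\sup_sN_n(s)/(ns)\ge R\Big]=1/R\qquad(R\ge1).$$

Since $R_j\to\infty$, it shows that $P[\Lambda_n>0]\to0$.

Finally put $m_j=\lfloor1/(2R_js_j)\rfloor$ and $k_j=\lfloor\log j/\log(4R_j)\rfloor\to\infty$. For large $j$ the index ranges $(m_j,(k_j+1)m_j]$ are disjoint. Each consists of $k_j$ blocks of length $m_j$, and a block contains a point of $(0,s_j)$ with probability at least $1/(4R_j)$. All $k_j$ blocks do so with probability at least $1/j$. By the Borel–Cantelli lemma this happens infinitely often.

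At such $j$, with $n=(k_j+1)m_j$, (5.6) gives $\Lambda_n\ge(k_j-1)\beta_j/2$. Here $\log n\sim\log j!$ and $l_n\sim\log j$. Hence

$$\Lambda_n/l_n\ge\{1-o(1)\}\frac{\beta_j}{2\log(4\beta_j)}\to\infty.$$

If $F(x)=\varepsilon\log(1/x)$, then $\beta_j=\varepsilon\log j!$, and $\Lambda_n/\log n\ge\{1-o(1)\}\varepsilon k_j/2\to\infty$. The claim on BIC follows because $IC(\{1\})-IC(\emptyset)=\log n-2\Lambda_n$. $\square$

## REFERENCES

ARCONES, M.A. (1994). Some strong limit theorems for M-estimators. *Stoch. Proc. Appl.* 53, 241-68.

ARCONES, M.A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* 2, no. 5, 1-39.

BERK, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 51-8.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207-16.

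CHEN, X. (2010). *Random Walk Intersections: Large Deviations and Related Topics.* Providence: Amer. Math. Soc.

DANIELS, H.E. (1945). The statistical theory of the strength of bundles of threads, I. *Proc. Roy. Soc. A* 183, 405-35.

DÜMBGEN, L., WELLNER, J.A. and WOLFF, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stoch. Proc. Appl.* 126, 3854-64.

GASSIAT, E. and VAN HANDEL, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115-28.

HANNAN, E.J. and QUINN, B.G. (1979). The determination of the order of an autoregression. *J.R. Statist. Soc. B* 41, 190-5.

HE, X. and WANG, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. *Proc. Amer. Math. Soc.* 123, 563-73.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13-30.

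KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191-219.

LEDOUX, M. and TALAGRAND, M. (1988). Characterization of the law of the iterated logarithm in Banach spaces. *Ann. Probab.* 16, 1242-64.

NISHII, R. (1987). Maximum likelihood principle and model selection when the true model is unspecified. Technical Report 87-01, Center for Multivariate Analysis, University of Pittsburgh. Also *J. Multivariate Anal.* 27 (1988), 392-403.

PISIER, G. (1976). Le théorème de la limite centrale et la loi du logarithme itéré dans les espaces de Banach. *Séminaire Maurey–Schwartz 1975-76*, exposés III and IV.

SCHREUDER, N., BRUNEL, V.-E. and DALALYAN, A. (2020). A nonasymptotic law of iterated logarithm for general M-estimators. *Proc. AISTATS*; arXiv:1903.06576.
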